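# Laplacian Smoothing Is Optimal for Privately Solving Families of Equality Constrained Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensitive dataset is often fitted under many different constraints and regularizers. We determine the cost of releasing all the resulting models with differential privacy, for smooth and strongly convex losses. Our algorithms connect the models by a weighted graph, perturb gradient differences along its edges, and remove noise with the inverse graph Laplacian. For problems indexed by an arbitrary metric space, we prove that this method is minimax optimal among all private algorithms, up to absolute constants. The optimal error is determined by an effective resistance and cannot be recovered from the order of growth of the covering numbers. A second algorithm needs no metric or parametrization. It adapts to the unknown set of solutions, and a local lower bound matches it up to a power of the condition number. For a bounded condition number, all $d$ models obtained by deleting one feature can therefore be released at the error rate of a single model, and $k$ nested constraints cost a factor $\log^2k$ rather than $k$.**

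***Index Terms*—Differential privacy, equality constraints, Laplacian smoothing, effective resistance, minimax lower bounds.**

## I. Introduction

Many structured learning tasks combine a private empirical loss $f=\frac1n\sum_{i=1}^nf_i$ with a public regularizer and public linear constraints. An analyst rarely fixes the public part in advance: features are deleted, coefficients are fused and graphs are compared. This produces a family of problems

$$\min_{x\in\mathcal X,\;y}\ \big\{f(x)+r_t(y),\ \text{ s.t. } A_tx+B_ty=c_t\big\},\qquad t\in\mathcal T, \tag{1}$$

with $\mathcal X\subset\mathbb R^d$, all of which must share one privacy budget.

Liu *et al.* [1] gave differentially private (DP) stochastic ADMMs for one such problem. Following [2], [3], they smooth the noisy gradient by $Q_\nu^{-1}$, where $Q_\nu$ is the identity plus $\nu$ times the Laplacian of a cycle. Their utility bounds contain a factor $\tau_\nu<1$, the diagonal entry of $Q_\nu^{-1}$. However, the distance to the optimum is then measured in a norm that grows with $Q_\nu$ [1, Lemma 4]. For a single problem, no smoothing can improve the worst-case order of the error [4]. That order is $1/N$, where

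$$N=\frac{n^2\epsilon^2}{d\ln(1/\delta)}.$$

### A. Motivations and Our Contributions

Two questions remain. When does Laplacian smoothing improve the order of the error, and can any other method do better? We answer both for the family (1), by placing the graph on the problems instead of the coordinates.

- We define a smoothing cost $\tau(P)$ for a finite set $P$ of models. It is the factor of [1], charged for its sensitivity and optimized over all weighted graphs.
- For every totally bounded metric space $\mathcal T$, we determine the minimax squared error over families whose solutions are Lipschitz in $t$ (Theorem 5). Laplacian smoothing attains it. The upper and lower bounds differ by an absolute constant, with no loss in logarithms, dimension or condition number.
- For a family with no known structure, we give an algorithm whose error on each dataset is governed by the smoothing cost of that dataset's own solutions (Theorem 3). We prove a corresponding lower bound around any given instance (Theorem 4).
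- We derive sharp rates for several families, including combinatorial ones that have no low-dimensional parametrization (Table I).

TABLE I
ORDER OF THE SQUARED ERROR FOR A FIXED CONDITION NUMBER. THE LAST COLUMN IS TIGHT UNDER THE CONDITIONS IN SECTION V.

| Family | Separate solves (on a net) | This paper |
|---|---|---|
| Metric space of dimension $\alpha<2$ | $N^{-2/(\alpha+2)}$ | $1/N$ |
| Metric space of dimension $\alpha>2$ | $N^{-2/(\alpha+2)}$ | $N^{-2/\alpha}$ |
| Unit square | $N^{-1/2}$ | $(\log N)/N$ |
| Unit interval, square-root metric | $N^{-1/2}$ | $(\log^2N)/N$ |
| $k$ constraint sets forming $w$ chains | $k/N$ | $w\log^2(1+k/w)/N$ |
| Delete any one feature | $d/N$ | $1/N$ |
| Delete any $m$ features | $d^m/N$ | $\min\{N^{-1/m},d^{m-1}/N\}$ |

## II. Preliminaries and Related Work

### A. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms. A set is *$h$-separated* if distinct points are at distance at least $h$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

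The domain $\mathcal X$ is compact and convex with nonempty interior.

*Definition 1:* A dataset $(f_1,\dots,f_n)$ is *admissible* if, on $\mathcal X$, each $f_i$ is $1$-strongly convex, $\|\nabla f_i\|\le1$, and $\nabla f_i$ is $\kappa$-Lipschitz.

This forces $\operatorname{diam}\mathcal X\le2$. Losses that are $l$-Lipschitz, $g$-smooth and $\mu$-strongly convex reduce to this case with $\kappa=g/\mu$. Squared distances then scale by $l^2/\mu^2$, and objective gaps by $l^2/\mu$.

Put $L=\ln(1/\delta)$. Throughout, for a large absolute constant $C_0$, we assume

$$n\ge8,\quad \epsilon\le1,\quad \delta\le n^{-2},\quad d\ge C_0L,\quad N\ge1,\quad \kappa\ge4 .$$

In particular, $L\ge4$ and $N\le n^2\le1/\delta$.

Let $\varphi_t(x)=\min\{r_t(y):A_tx+B_ty=c_t\}$ on $\mathcal X$, and $\varphi_t=+\infty$ elsewhere. We assume that finite minima are attained and that $\varphi_t$ is proper, closed and convex. Write $F_t=f+\varphi_t$, and let $x_t^*$ be its minimizer.

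We use three classical facts.

1. A standard Gaussian vector in $\mathbb R^d$ has norm at most $2\sqrt d$ except with probability $e^{-d/2}$.
2. A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant (Kirszbraun).
3. Any $k$ Euclidean points have a linear image in dimension $O(\log k)$ in which every distance is multiplied by a factor in $[1/2,1]$ (Johnson–Lindenstrauss).

### B. Differential Privacy

*Definition 2:* An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in O]+\delta$ for every event $O$ and all admissible datasets $\mathcal D,\mathcal D'$ that differ in one loss.

Suppose a statistic with $\ell_2$-sensitivity $\Delta$ is released with noise $\mathcal N(0,\sigma^2I)$. We call $4n^2\Delta^2/(\sigma^2Nd)$ the *share* of this release.

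*Lemma 1:* A bounded number of Gaussian releases, with statistics and noise levels chosen from earlier outputs, is $(\epsilon,\delta)$-DP if their shares always sum to at most $1$.

*Proof:* Let $\rho=\epsilon^2/(8L)=Nd/(8n^2)$. A release with share $\theta$ is $(\alpha,\alpha\theta\rho)$-Rényi DP for every $\alpha>1$ [8]. By [9, Theorem 3.1], adaptively chosen Rényi parameters whose sum is always at most $\alpha\rho$ compose to $(\alpha,\alpha\rho)$-Rényi DP. The conversion in [8] gives $(\rho+2\sqrt{\rho L},\delta)$-DP, and $\rho+2\sqrt{\rho L}\le\epsilon$. □

### C. Solving Many Problems Privately

Ullman [5] answers exponentially many convex minimization queries by private multiplicative weights. His setting allows unrelated losses, but the error depends on the size of a finite data universe and decays more slowly than the single-problem rate. For least squares, one release of sufficient statistics serves every constraint; see [6]. General losses have no such statistics. Private selection [7] returns one good candidate rather than all of them.

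### D. Correlated Noise and Lower Bounds

Our gradient release is a factorization mechanism [10]–[13], and is related to Gaussian process noise for functions [14]. The optimality theorems in [11]–[13] concern fixed linear statistics. They lose logarithmic factors, require a large sample, or assume unbiasedness. Here the solutions are nonlinear in the data, and the points at which gradients are needed are themselves private.

Lemma 2 below is a form of the nuclear norm duality used in that literature. A similar duality between Laplacians and Lipschitz embeddings appears in [15]. We also borrow private chaining [16], the low sensitivity of gradient differences [17], localization [18] and output perturbation [19]. The lower bound builds on fingerprinting and score attacks [20], [21], with the group privacy argument of [22].

## III. Differentially Private Algorithms With Laplacian Smoothing

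### A. Laplacian Smoothing

Let $P=\{p_1,\dots,p_k\}$ be distinct points of a Hilbert space. A *smoothing operator* on $P$ is a positive definite matrix

$$Q=\sum_sa_se_se_s^T+\sum_{s<t}w_{st}(e_s-e_t)(e_s-e_t)^T,\qquad a_s,w_{st}\ge0 . \tag{2}$$

Define

$$\operatorname{cost}(Q)=\sum_sa_s+\sum_{s<t}w_{st}\|p_s-p_t\|^2,\qquad \tau(P)=\min_{\operatorname{cost}(Q)\le1}\ \max_s\,(Q^{-1})_{ss}.$$

This is a semidefinite program. The entry $(Q^{-1})_{ss}$ is the effective resistance from $s$ to the ground in the network with conductances $a$ and $w$. The operator $Q_\nu$ of [1] has $a_s=1$ and weight $\nu$ on the edges of a cycle.

For $P\subset\mathcal X$, the **mechanism $\mathrm{LS}(P,\theta)$** is defined as follows. Take an optimal $Q$ for the set $\kappa P$. Write $Q=\Gamma^T\Gamma$, where $\Gamma$ has rows $\sqrt{a_s}\,e_s^T$ and $\sqrt{w_{st}}\,(e_s-e_t)^T$. Let $\nabla f(P)$ be the matrix with rows $\nabla f(p_s)$, and let $Z$ have independent standard Gaussian entries. Return the rows of

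$$Q^{-1}\Gamma^T\big(\Gamma\,\nabla f(P)+\sigma Z\big),\qquad \sigma^2=\frac{16}{\theta Nd}.$$

Admissibility gives $\|\Gamma\nabla f_i(P)\|_F^2\le\operatorname{cost}(Q)\le1$. Hence the sensitivity is at most $2/n$ and the share is at most $\theta$. Row $s$ of the output is $\nabla f(p_s)+\zeta_s$, where $\zeta_s$ is a centered isotropic Gaussian vector with

$$\mathbb E\|\zeta_s\|^2\le\frac{16\,\tau(\kappa P)}{\theta N}. \tag{3}$$

### B. Key Properties

A *test map* for $P$ is a $1$-Lipschitz map from $P$ into a Euclidean unit ball. We identify it with the matrix $V$ whose rows are its values. For a probability vector $\pi$, let $\Pi=\operatorname{diag}(\pi)$.

*Lemma 2 (Duality):* $\sqrt{\tau(P)}=\max_{\pi,V}\|\Pi^{1/2}V\|_*$, where $V$ ranges over test maps.

*Proof:* If $\operatorname{cost}(Q)\le1$, then $\|Q^{1/2}V\|_F\le1$. Therefore

$$\|\Pi^{1/2}V\|_*\le\|\Pi^{1/2}Q^{-1/2}\|_F\,\|Q^{1/2}V\|_F\le\max_s\sqrt{(Q^{-1})_{ss}} .$$

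For the converse, the matrices (2) of cost at most $1$, including singular ones, form a compact convex set $\mathcal Q$. The convex function $\max_s(Q^{-1})_{ss}$ tends to infinity near singular matrices. So it has a minimizer $Q\succ0$ in $\mathcal Q$, with value $\tau$. The optimality condition gives a probability vector $\pi$ on the maximizing indices such that

$$\operatorname{tr}(Q^{-1}\Pi Q^{-1}Q')\le\operatorname{tr}(\Pi Q^{-1})=\tau\qquad\text{for all }Q'\in\mathcal Q.$$

Put $V=Q^{-1}\Pi^{1/2}/\sqrt\tau$, so that $\operatorname{tr}(V^TQ'V)\le1$. The choices $Q'=e_se_s^T$ and $Q'=(e_s-e_t)(e_s-e_t)^T/\|p_s-p_t\|^2$ show that $V$ is a test map. Finally, $\Pi^{1/2}V$ is positive semidefinite with trace $\sqrt\tau$. □

For a list with repeated points, $\tau$ refers to the underlying set. Lemma 2 remains valid for lists, because the nuclear norm depends only on $V^T\Pi V$.

*Property 1:* We have $1\le\tau(P)\le|P|$, and $\tau$ is monotone under inclusion. If $\psi$ is $\lambda$-Lipschitz with $\lambda\ge1$, then $\tau(\psi(P))\le\lambda^2\tau(P)$.

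*Proof:* A single point has $\tau=1$, and $Q=I/|P|$ gives the upper bound. Test maps extend to larger sets by Kirszbraun's theorem followed by projection onto the ball. If $V$ is a test map for $\psi(P)$, then $V\circ\psi/\lambda$ is one for $P$. □

*Property 2:* If $P$ is $h$-separated, then $\tau(P)\ge|P|\min\{1,h^2/2\}$.

*Proof:* Take $\pi$ uniform and $V=\min\{1,h/\sqrt2\}\,I$. □

*Property 3:* For lists $P,P'$ of equal length, $\sqrt{\tau(P')}\le\sqrt{\tau(P)}+\big(\sum_s\|p_s-p_s'\|^2\big)^{1/2}$.

*Proof:* Extend an optimal test map for $P'$ to $P$. The two matrices $\Pi^{1/2}V$ differ in nuclear norm by at most $\sum_s\sqrt{\pi_s}\,\|p_s-p'_s\|$. Apply the Cauchy–Schwarz inequality. □

*Property 4:* If every $2^{-j}$-separated subset of $P$ has at most $k_j$ points, then $\sqrt{\tau(P)}\le\sum_{j\ge0}2^{1-j}\sqrt{k_j}$.

*Proof:* Choose nested maximal $2^{-j}$-separated sets $P_j$, and put $w_j=2^{j-1}/\sqrt{k_j}$. Ground each point of $P_0$ with conductance $w_0$. Join each point of $P_j\setminus P_{j-1}$ to a point of $P_{j-1}$ within distance $2^{1-j}$, with conductance $w_j$. The cost is at most $\sum_j4^{1-j}k_jw_j$, and every resistance to the ground is at most $\sum_j1/w_j$. Both sums equal the stated one. Rescale $Q$ to have cost $1$. □

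For a totally bounded metric space $\mathcal T$, define

$$\tau_h=\sup_{S,\psi}\tau(\psi(S)),\qquad h_*(\mathcal T)=\inf\{h>0:\ \tau_h\le Nh^2\}. \tag{4}$$

Here $S$ ranges over $h$-separated subsets of $\mathcal T$, and $\psi$ over $\kappa$-Lipschitz maps from $\mathcal T$ into Hilbert space. If $\mathcal T$ is Euclidean, Property 1 gives simply $\tau_h=\sup_S\tau(\kappa S)$. Since $\tau_h$ is nonincreasing, $\tau_h\le Nh_*^2$ for all $h>h_*$.

*Property 5:* If $S\subset\mathcal T$ is $h$-separated and $\gamma>0$, some $\gamma$-Lipschitz map $\psi$ on $\mathcal T$ satisfies $\tau(\psi(S))\ge|S|\min\{1,\gamma^2h^2/4\}$.

*Proof:* Take $\psi(t)=\big(\gamma\,(h/2-\operatorname{dist}(t,s))_+\big)_{s\in S}$. At most one coordinate is nonzero at any point, and the triangle inequality gives the Lipschitz bound. The set $\psi(S)$ is $\gamma h/\sqrt2$-separated, so Property 2 applies. □

### C. The Public Step

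Given a point $p\in\mathcal X$ and a gradient estimate $v$, define

$$G_t(p,v)=\arg\min_x\Big\{\varphi_t(x)+\langle v,x\rangle+\frac\kappa2\|x-p\|^2\Big\},\qquad \operatorname{res}_t(p,v)=\kappa\,\|p-G_t(p,v)\| .$$

This is an instance of (1) with a public quadratic loss, so an ordinary ADMM can treat it at no privacy cost. We assume that all convex subproblems are solved exactly.

*Lemma 3:* Let $x^+=G_t(p,v)$ and $e=\|v-\nabla f(p)\|$. Then

$$\|x^+-x_t^*\|\le\big\|(p-v/\kappa)-(x_t^*-\nabla f(x_t^*)/\kappa)\big\|\le(1-1/\kappa)\|p-x_t^*\|+e/\kappa, \tag{5}$$

$$\|p-x_t^*\|\le\operatorname{res}_t+e,\qquad \operatorname{res}_t\le2\kappa\|p-x_t^*\|+e,\qquad F_t(x^+)-F_t(x_t^*)\le\tfrac12(\operatorname{res}_t+e)^2. \tag{6}$$

*Proof:* The map $x\mapsto x-\nabla f(x)/\kappa$ is $(1-1/\kappa)$-Lipschitz. Proximal maps are nonexpansive, and $x_t^*=G_t(x_t^*,\nabla f(x_t^*))$. This proves (5), and the triangle inequality gives the first two bounds in (6).

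The vector $\nabla f(x^+)-v+\kappa(p-x^+)$ is a subgradient of $F_t$ at $x^+$. By the same Lipschitz bound, its norm is at most $\operatorname{res}_t+e$. Strong convexity gives the last claim. □

### D. An Algorithm for a Known Metric

Algorithm 1 solves the problems on successively finer nets of $\mathcal T$. It recomputes the smoothing operator from the current iterates at every step.

---
**Algorithm 1** Laplacian smoothing on nets

**Input:** a scale $h>0$. Let $J\ge0$ be the least integer with $2^Jh\ge1$. Put $h_j=2^{J-j}h$ and $K=\lceil4\kappa\rceil$.

1. Set every $x_t$ to one fixed point of $\mathcal X$.
2. For $j=0,\dots,J$:
   - (a) Choose a maximal $h_j$-separated set $S_j\subset\mathcal T$, and put $\theta_j=3h^2/(4Kh_j^2)$.
   - (b) Repeat $K$ times: obtain gradients $v_s$ from $\mathrm{LS}(\{x_s:s\in S_j\},\theta_j)$, and set $x_s\leftarrow G_s(x_s,v_s)$ for $s\in S_j$.
   - (c) For each $t\in\mathcal T$, set $x_t\leftarrow x_s$, where $s\in S_j$ is nearest to $t$.

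**Output:** $\hat x_t=x_t$.

---

### E. An Algorithm That Learns the Geometry

Algorithm 2 maintains a list of pairs $(p,v)$, each consisting of a model and an estimate of its gradient. Residuals are public, so the algorithm can test for free whether the list already solves a problem. It adds a pair only when this test fails. We take $\mathcal T$ countable here; an uncountable family needs only a measurable selection rule in Step 2.

---
**Algorithm 2** Adaptive Laplacian smoothing

**Initialize:** the old list is $\{(p,0)\}$ for a fixed $p\in\mathcal X$.

For $h=2\kappa,\ \kappa,\ \kappa/2,\dots$:

1. Let $P$ be the set of points in the old list. Obtain gradients $\tilde v(p)$, $p\in P$, from $\mathrm{LS}(P,\theta)$ with $\theta=2^{16}\kappa^2\tau(\kappa P)/(Nh^2)$. Start an empty new list.
2. While some $t$ has $\operatorname{res}_t>h$ at every pair of the new list:
   - (a) Choose an old pair $(p,v)$ with $\operatorname{res}_t(p,v)\le2h$. Put $\tilde f(x)=f(x)+\langle\tilde v(p)-\nabla f(p),x\rangle$.
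   - (b) Let $\tilde x$ minimize $\tilde f+\varphi_t$ subject to $\|x-p\|\le3h$.
   - (c) Release $(\kappa\tilde x,\nabla\tilde f(\tilde x))$ with Gaussian noise of standard deviation $h/(64\sqrt d)$. Charge the share $\theta'=2^{19}\kappa^2b^2/(Nh^2)$, where $b=\min\{3\kappa h,2\}$.
   - (d) Divide the first component by $\kappa$ and project it onto $\mathcal X$. Project the second onto the unit ball. Add this pair to the new list.
3. Replace the old list by the new list.

**Stop** just before the first release that would make the total charge exceed $1$.

**Output:** $\hat x_t=G_t(p,v)$, using the old pair with the smallest $\operatorname{res}_t$.

---

Step 2(a) is always possible, by the exit condition of the previous level; initially $\operatorname{res}_t\le2\kappa$. The problem in Step 2(b) is feasible because $G_t(p,v)$ lies in the ball. Each output $\hat x_t$, with the corresponding minimizer $y$, satisfies its equality constraint exactly.

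### F. Privacy Analysis

*Theorem 1:* Both algorithms are $(\epsilon,\delta)$-DP. Algorithm 2 creates at most $N$ new pairs.

*Proof:* In Algorithm 1, the shares sum to at most $\frac34\sum_{i\ge0}4^{-i}=1$.

For Step 2(c) of Algorithm 2, fix all earlier outputs. On the ball of Step 2(b), $\|\nabla f_i(x)-\nabla f_i(p)\|\le b$. Replacing one loss therefore changes $\nabla\tilde f$ by at most $2b/n$ there. By strong convexity, $\tilde x$ moves by at most $2b/n$. Hence $\nabla\tilde f(\tilde x)$ moves by at most $4\kappa b/n$. The released pair has sensitivity at most $5\kappa b/n$, so its share is at most $\theta'$.

Since $h\le2\kappa$, we have $\kappa b\ge h$, and thus $\theta'\ge1/N$. At most $N$ pairs are created, and each completed level creates at least one. Lemma 1 applies to both algorithms. □

## IV. Theoretical Guarantees

*Proof Sketch:* Both upper bounds show that the points where gradients are released have about the same smoothing cost as the true solutions. The lower bound takes an optimal test map from Lemma 2, turns it into random convex losses, and shows that accurate solutions would reveal those losses.

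### A. Utility Bound of Algorithm 1

*Theorem 2:* Suppose $\|x_t^*-x_u^*\|\le\operatorname{dist}(t,u)$ for all $t,u\in\mathcal T$. With $h=200\,h_*(\mathcal T)$, Algorithm 1 satisfies $\sup_t\mathbb E\|\hat x_t-x_t^*\|^2\le4h^2$.

*Proof:* Write $e_t=\mathbb E\|x_t-x_t^*\|^2$. We show by induction that $e_t\le16h_j^2$ for all $t$ when level $j$ begins. This holds for $j=0$, since $h_0\ge1$.

Consider an iteration at which $e_s\le16h_j^2$ for all $s\in S_j$, and let $P$ be the list of iterates. The map $t\mapsto\kappa x_t^*$ is allowed in (4), and $S_j$ is $h$-separated. Properties 1, 3 and 5 give

$$\begin{aligned}\mathbb E\,\tau(\kappa P)&\le\min\big\{|S_j|,\ 2\tau_h+32\kappa^2h_j^2|S_j|\big\}\\&\le2\tau_h+128\,|S_j|\min\{1,\kappa^2h_j^2/4\}\le130\,\tau_h .\end{aligned}$$

We have $\tau_h\le Nh^2/40000$ and $K\le5\kappa$. Hence (3) yields $\mathbb E\|\zeta_s\|^2\le\kappa h_j^2/2$. The noise is conditionally centered, so squaring the first inequality in (5) gives

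$$e_s^{\rm new}\le(1-1/\kappa)\,e_s+h_j^2/(2\kappa).$$

Thus the bound $16h_j^2$ persists through the level. After $K$ steps, $e_s\le(16\exp(-4)+\frac12)h_j^2\le h_j^2$. Step 2(c) then gives $e_t\le(h_j+h_j)^2$ for every $t$. This equals $16h_{j+1}^2$ if $j<J$, and $4h^2$ if $j=J$. □

### B. Utility Bound of Algorithm 2

For a given dataset, let $X^*=\{x_t^*:t\in\mathcal T\}$ and

$$\tau^*=\sup\{\tau(\kappa P):\ P\subset X^*,\ |P|\le N\}.$$

*Theorem 3:* For every family and every admissible dataset, Algorithm 2 satisfies

$$\mathbb E\,\sup_t\,\big[F_t(\hat x_t)-F_t(x_t^*)\big]\le C\kappa^4\,\frac{\tau^*}{N}.$$

*Proof:* • **Good event.** Each new pair uses two $d$-dimensional noise vectors, and each pair is refreshed at most once in Step 1. So there are at most $4N$ such vectors. Except with probability $4Ne^{-d/2}\le\delta$, each has norm at most twice its conditional root mean square. On this event, the errors in Step 1 are at most $h/(32\kappa)$ by (3), and both noise vectors in Step 2(c) have norm at most $h/32$.

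• **Accuracy of new pairs.** We show by induction that each pair $(p',v')$ created at level $h$ for a problem $t$ satisfies

$$\kappa\|p'-x_t^*\|\le h/16,\qquad\|v'-\nabla f(p')\|\le h/4. \tag{7}$$

The old pair $(p,v)$ has gradient error at most $h/2$; this also holds for the initial pair. By (6), $\|p-x_t^*\|\le5h/2$, so $x_t^*$ lies in the ball of Step 2(b).

The function $\tilde f-f$ is linear, with gradient of norm at most $h/(32\kappa)$. Strong convexity gives $\kappa\|\tilde x-x_t^*\|\le h/32$. Also $\kappa\|p'-\tilde x\|\le h/32$, which proves the first bound. The gradient error is at most $h/(32\kappa)+h/32+h/32$, which proves the second.

• **Separation.** Suppose problem $u$ is selected later in the same level. Then $\operatorname{res}_u(p',v')>h$, so (6) gives $\kappa\|p'-x_u^*\|>3h/8$. By (7), $\kappa\|x_t^*-x_u^*\|\ge h/4$.

Let $k_h\le N$ be the number of pairs created at level $h$. Property 2 gives

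$$k_h\min\{1,h^2\}\le32\,\tau^*. \tag{8}$$

By separation and (7), the map from the selected solutions to the new points is $3/2$-Lipschitz. Property 1 therefore gives $\tau(\kappa P)\le\frac94\tau^*$ for the points $P$ of every list.

• **Budget.** We have $b\le3\kappa\min\{1,h\}$. By (8), the total charge requested at level $h$, including a refused release, is at most

$$\theta+(k_h+1)\theta'\le C\kappa^4\tau^*/(Nh^2).$$

Suppose the algorithm stops at level $\bar h$. The requests up to that moment exceed $1$, and the bounds above form a geometric series. Hence $\bar h^2\lesssim\kappa^4\tau^*/N$.

The old list has gradient errors at most $\bar h/2$, and offers every problem a residual at most $2\bar h$. By (6), every objective gap is at most $\frac12(5\bar h/2)^2$.

Outside the good event, (6) bounds every gap by $\frac12(2\kappa+2)^2$. This contributes at most $8\kappa^2\delta\le8\kappa^2/N$ to the expectation. □

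*Remark 1:* Round a set $P\subset X^*$ to a maximal $h$-separated subset, apply Property 3, and let $h\downarrow h_*(X^*)$. This gives $\tau^*\le4\kappa^2Nh_*(X^*)^2$. Up to a power of $\kappa$, Algorithm 2 therefore matches Theorem 2 for the true distances between the solutions, without knowing them.

### C. Lower Bounds

The next theorem starts from an arbitrary family and dataset. It adds coordinates that the constraints and regularizers do not involve. Some freedom of this kind is necessary, since constraints that determine $x$ completely can be answered without data.

*Theorem 4 (Local lower bound):* Consider a family on $\mathcal X_0\subset\mathbb R^{d_0}$, with $d_0\le d/2$, and losses $f_i^0$ that are $\frac12$-Lipschitz, $2$-strongly convex and $\frac\kappa2$-smooth. Let $1\le\gamma\le\kappa$. Let $P$ be a set of $k\le N/\gamma^2$ solutions that lies in a ball of radius $1/\gamma$. Append free coordinates $z\in\mathbb R^{d-d_0}$ with $\|z\|\le1/4$.

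Then for every $(\epsilon,\delta)$-DP algorithm there are an admissible dataset and a problem on which its mean squared error is at least $c\,\tau(\gamma P)/N$. The average loss of this dataset is $f^0(x)+\|z\|^2+\Psi(x,z)$, where $\nabla\Psi$ is $\frac18$-Lipschitz. The solution of this problem is within $1/32$ of $P\times\{0\}$.

*Proof:* Center the ball at the origin. Since $\operatorname{diam}\mathcal X_0\le1/2$, we have $\|x\|\le3/2$ on $\mathcal X_0$. Let problem $s$ have solution $p_s\in P$. Put $\tau=\tau(\gamma P)$, $d'=d-d_0$, and

$$q=\Big\lfloor\frac L{4\epsilon}\Big\rfloor,\qquad n'=\Big\lceil\sqrt{kd/L}\,\Big\rceil,\qquad\omega=\frac{n'q}n .$$

Then $\frac18\sqrt{k/N}\le\omega\le\frac12\sqrt{k/N}$, and so $\omega\gamma\le1/2$.

• **Encoding a field in a convex loss.** Call $u\in\mathbb R^{k\times d'}$ *valid* if $u/3$ is a test map for $\gamma P$. For valid $u$, set

$$M=\gamma/8,\qquad\alpha_s=Mp_s/2,\qquad\beta_s=u_s/48 .$$

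Then $\|\alpha_s\|,\|\beta_s\|\le1/16$ and $\|\beta_s-\beta_t\|\le\|\alpha_s-\alpha_t\|$. Define the Moreau envelope

$$H_u(w)=\min_{y\in\mathbb R^d}\Big\{\max_s\Big[\langle(\alpha_s,\beta_s),y\rangle-\frac{\|\alpha_s\|^2-\|\beta_s\|^2}{2M}\Big]+\frac M2\|w-y\|^2\Big\}.$$

It is convex, $M$-smooth and $\frac18$-Lipschitz. At $y_s=(\alpha_s,-\beta_s)/M$, affine piece $s$ exceeds piece $t$ by

$$\big(\|\alpha_s-\alpha_t\|^2-\|\beta_s-\beta_t\|^2\big)/(2M)\ge0 .$$

Hence $y_s$ is the minimizer for $w=y_s+(\alpha_s,\beta_s)/M=(p_s,0)$, and $\nabla H_u(p_s,0)=(\alpha_s,\beta_s)$.

Take valid fields $u^1,\dots,u^{n'}$ with average $\bar u$. Give every record its base loss plus $\|z\|^2-\frac{\omega M}4\|x\|^2$. Choose $n'$ disjoint groups of $q$ records, and add $H_{u^i}$ to each record in group $i$.

These losses are admissible. Indeed, their gradients have norm at most $\frac1{\sqrt2}+\frac18+\frac1{16}<1$, and their curvature lies between $2-\frac1{32}$ and $\frac\kappa2+\frac\gamma8$. The average perturbation $\Psi$ has a gradient with Lipschitz constant at most $\frac32\omega M\le\frac18$, and

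$$\nabla\Psi(p_s,0)=(0,\ \omega\bar u_s/48).$$

Put $z_s=-\omega\bar u_s/96$, so that $\|z_s\|\le1/64$. If $\Psi$ is replaced by its linearization at $(p_s,0)$, problem $s$ has solution $(p_s,z_s)$. At that point the two gradients differ by at most $\|z_s\|/8$. The true objective is $\frac{15}8$-strongly convex, so its solution $w_s^*$ satisfies

$$\|w_s^*-(p_s,z_s)\|\le\|z_s\|/15. \tag{9}$$

In particular, $w_s^*$ is within $1/32$ of $(p_s,0)$.

• **A random instance.** Take $\pi$ and $V$ optimal in Lemma 2 for $\gamma P$. The singular values of $\Pi^{1/2}V$ are $\sqrt\tau\,m_j$, with at most $k$ terms and $\sum_jm_j=1$. Project the rows of $V$ onto the right singular vectors with $m_j\ge1/(2k)$. The result, still called $V$, is a test map, and

$$\Pi^{1/2}V=\sqrt\tau\,O\operatorname{diag}(m_j),\qquad O^TO=I,\qquad\tfrac12\le\textstyle\sum_jm_j\le1 .$$

Let $c_0=10^{-4}$ and $\Sigma=\operatorname{diag}\big(c_0/(km_j)\big)$, so that $(c_0/k)I\preceq\Sigma\preceq I$. Let $\Theta$ have $d'$ independent $\mathcal N(0,\Sigma)$ columns. Let $Z_1,\dots,Z_{n'}$ be independent standard Gaussian matrices of the same shape, with average $\bar Z$. Set

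$$\xi_i=\Theta+Z_i-\bar Z .$$

Let $u^i=V\xi_i/\sqrt{d'}$ if this field is valid, and $u^i=0$ otherwise.

The entries of $\xi_i$ are independent with variance at most $2$. For a fixed vector $a$, we therefore have $\|a^T\xi_i\|\le3\sqrt{d'}\|a\|$ except with probability $e^{-d'/2}$. Apply this to the rows of $V$ and their differences. The event $\mathcal B$ that some field is replaced by zero has probability at most $nk^2e^{-d/4}\le1/400$.

Put $Y=\Pi^{1/2}V\Theta/\sqrt{d'}$ and $y_0=\sqrt{c_0\tau/k}$. Outside $\mathcal B$ we have $Y=\Pi^{1/2}\bar u$. Moreover,

$$y_0^2/2\le\mathbb E\|Y\|_F^2\le y_0^2,\qquad\mathbb E\|Y\|_F\ge0.56\,y_0 .$$

The last bound follows from $(\sum_j\lambda_jg_j^2)^{1/2}\ge\sum_j\lambda_j|g_j|$, for probability weights $\lambda_j$ and standard Gaussians $g_j$.

• **Accuracy forces correlation.** Let $\hat w_s$ be the algorithm's answer to problem $s$, and let $\hat z$ be the matrix of the $z$-components of these answers. Define

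$$\mathcal E^2=\sum_s\pi_s\|\hat w_s-w_s^*\|^2,\qquad\hat Y=-\frac{96}\omega\,\Pi^{1/2}\hat z,\qquad W=\hat Y/\|\hat Y\|_F,$$

with $W=0$ if $\hat Y=0$. We always have $\langle W,Y\rangle\ge\|Y\|_F-2\|\hat Y-Y\|_F$. Outside $\mathcal B$, (9) gives $\|\hat Y-Y\|_F\le\|Y\|_F/15+96\,\mathcal E/\omega$. On $\mathcal B$, we use $\langle W,Y\rangle\ge-\|Y\|_F$. Therefore

$$\begin{aligned}\mathbb E\langle W,Y\rangle&\ge\tfrac{13}{15}\,\mathbb E\|Y\|_F-2y_0\sqrt{\Pr[\mathcal B]}-\frac{192}\omega\,\mathbb E\mathcal E\\&\ge0.38\,y_0-\frac{192}\omega\,\mathbb E\mathcal E.\end{aligned} \tag{10}$$

• **Privacy limits correlation.** Define the scores $R_i=Z_i-\bar Z+\Sigma^{-1}\Theta/n'$. Then $\Theta=\Sigma\sum_iR_i$. With $U=O^TW$, we have $\|U\|_F\le1$ and

$$\langle W,Y\rangle=\sqrt{\frac\tau{d'}}\ \frac{c_0}k\sum_i\langle U,R_i\rangle. \tag{11}$$

For $j\ne i$, corresponding entries of $R_i$ and $\xi_j$ have covariance $-1/n'+1/n'=0$. Thus $R_i$ is independent of $(\xi_j)_{j\ne i}$. It has at most $kd\le n^2\epsilon^2$ entries. They are independent, with variance at most $1+k/(c_0n'^2)\le1+L/(c_0d)\le2$.

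Let $U'$ be computed like $U$, but with $\xi_i$ replaced by zero. It is independent of $R_i$, so $\Pr[\langle U',R_i\rangle>2\sqrt L]\le\delta$. The two datasets differ in at most $q$ records. Conditioning on the Gaussian matrices and applying group privacy gives

$$\Pr[\langle U,R_i\rangle>2\sqrt L]\le e^{q\epsilon}(\delta+q\delta)\le2q\delta^{3/4}.$$

We have $\mathbb E\|R_i\|_F\le\sqrt2\,n\epsilon$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\|R_i\|_F\le2$. Consequently,

$$\begin{aligned}\mathbb E\langle U,R_i\rangle&\le2\sqrt L+\sqrt2\,n\epsilon\cdot2q\delta^{3/4}+\mathbb E\big(\|R_i\|_F-\sqrt2\,n\epsilon\big)_+\\&\le2\sqrt L+\sqrt2\,(L/2)\,e^{-L/4}+\sqrt2\ \le\ 4\sqrt L .\end{aligned}$$

Insert this in (11), using $d'\ge d/2$ and $n'\le2\sqrt{kd/L}$. We obtain $\mathbb E\langle W,Y\rangle\le12c_0\sqrt{\tau/k}=0.12\,y_0$.

Together with (10), this gives $\mathbb E\mathcal E\ge\omega y_0/800\gtrsim\sqrt{\tau/N}$. Hence $\mathbb E\mathcal E^2\gtrsim\tau/N$. Some dataset and some index $s$ attain at least this average. □

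We can now state the main result. Define

$$\mathcal R(\mathcal T)=\sup_{\text{families}}\ \inf_{\text{algorithms}}\ \sup_{\text{datasets}}\ \sup_{t\in\mathcal T}\ \mathbb E\|\hat x_t-x_t^*\|^2 .$$

The families, with their domains in $\mathbb R^d$, are indexed by $\mathcal T$. The algorithms are arbitrary $(\epsilon,\delta)$-DP algorithms. The datasets are the admissible ones for which $t\mapsto x_t^*$ is $1$-Lipschitz.

*Theorem 5 (Optimality of Laplacian smoothing):* There are absolute constants $c,C>0$ such that, for every totally bounded metric space $\mathcal T$,

$$c\min\{1,h_*(\mathcal T)^2\}\ \le\ \mathcal R(\mathcal T)\ \le\ C\min\{1,h_*(\mathcal T)^2\}.$$

Algorithm 1 attains the upper bound. The lower bound holds even when the problems differ only in the right-hand side of one linear system.

*Proof:* The upper bound follows from Theorem 2 and $\operatorname{diam}\mathcal X\le2$.

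For the lower bound, put $h=\frac12\min\{1,h_*\}$. We first find $\gamma\in[1,\kappa]$, a set $S\subset\mathcal T$ and a $\gamma$-Lipschitz map $\psi$ such that

$$|S|\le N/\gamma^2,\qquad\tau(\psi(S))\ge Nh^2/8. \tag{12}$$

If $Nh^2\le1$, take one point and $\gamma=1$. Otherwise let $\gamma=\min\{\kappa,1/h\}\le\sqrt N$. Since $h<h_*$, there are an $h$-separated set $S$ and a $\kappa$-Lipschitz map $\psi$ with $|S|\ge\tau(\psi(S))>Nh^2$.

If $|S|\le N/\gamma^2$, then $\gamma\ne1/h$. So $\gamma=\kappa$ and (12) holds. If $|S|>N/\gamma^2$, keep $\lfloor N/\gamma^2\rfloor$ points and take $\psi$ from Property 5. This also gives (12).

Let $V$ be an optimal test map for $\psi(S)$, and let $d_0=\lfloor d/2\rfloor$. Apply the Johnson–Lindenstrauss lemma to the values of $V$ and the origin. Then extend by Kirszbraun's theorem and project onto the unit ball. This gives a $1$-Lipschitz map $\Phi$ into the unit ball of $\mathbb R^{d_0}$, whose distances on $\psi(S)$ are at least half those of $V$.

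Take $f_i^0(x)=\|x\|^2$ on the ball of radius $1/4$. Let problem $t$ impose

$$x=c_t,\qquad c_t=\Phi(\psi(t))/(4\gamma).$$

For $P=\{c_s:s\in S\}$, the matrix $V/8$ is a test map for $\gamma P$. Thus $\tau(\gamma P)\ge\tau(\psi(S))/64$. Theorem 4 and (12) give a mean squared error of at least $ch^2$.

It remains to check that the hard dataset has a $1$-Lipschitz solution map. The map $t\mapsto c_t$ is $\frac14$-Lipschitz. The minimizer of $\|z\|^2+\Psi(x,z)$ over $z$ is $\frac1{15}$-Lipschitz in $x$, because $\nabla\Psi$ is $\frac18$-Lipschitz. This completes the proof. □

## V. Applications

We now derive the rates in Table I. Let $T_k$ be the $k\times k$ lower triangular matrix of ones, whose spectrum also governs private counting [23]. Its singular values are $\big(2\sin\frac{(2j-1)\pi}{4k+2}\big)^{-1}\ge\frac k{\pi j}$ for $j=1,\dots,k$. Hence

$$\|T_k\|_*\ge\frac k\pi\ln(k+1). \tag{13}$$

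### A. Dimension Two Is Critical

*Corollary 1:* (a) Suppose the largest $h$-separated subset of $\mathcal T$ has $\asymp h^{-\alpha}$ points for $h\le1$, where $\alpha>0$ and $\alpha\ne2$. With constants depending only on $\alpha$ and the constants in this hypothesis,

$$\mathcal R(\mathcal T)\asymp\begin{cases}N^{-2/(\alpha+2)},&N\le\kappa^{\alpha+2},\\ \kappa^\alpha/N,&N>\kappa^{\alpha+2},\ \alpha<2,\\(\kappa^2/N)^{2/\alpha},&N>\kappa^{\alpha+2},\ \alpha>2.\end{cases}$$

(b) For fixed $\kappa$ and $N\ge2$, the unit square has $\mathcal R\asymp(\log N)/N$. The interval $[0,1]$ with metric $|s-t|^{1/2}$ has $\mathcal R\asymp(\log^2N)/N$.

The two spaces in (b) have the same covering numbers up to constants, but their optimal errors have different orders.

*Proof:* By monotonicity, $\tau_h\asymp Nh^2$ implies $h_*\asymp h$. So it suffices to estimate $\tau_h$.

(a) For $1/\kappa\le h\le1$, Properties 1 and 5 give $\tau_h\asymp h^{-\alpha}$. For $h<1/\kappa$, apply Property 4 with $k_j\lesssim\min\{\kappa2^j,1/h\}^\alpha$. This gives $\tau_h\lesssim\kappa^\alpha$ if $\alpha<2$, and $\tau_h\lesssim\kappa^2h^{2-\alpha}$ if $\alpha>2$. Property 5, at separation $1/\kappa$ and $h$ respectively, gives matching lower bounds.

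(b) Let $P$ be the $M\times M$ grid of spacing $1/M$, with $M\ge3$. Give its edges unit conductance, and ground one vertex with unit conductance. The cost is $O(1)$. The effective resistance between any two grid vertices is $O(\log M)$ [24, Ch. 2], so $\tau(P)\lesssim\log M$.

Conversely, for a small constant $c$,

$$V(x)=\frac c{\sqrt{\log M}}\Big(\|a\|^{-2}\cos2\pi\langle a,x\rangle\Big)_{a\in\mathbb Z^2,\ 1\le a_1,a_2<M/2}$$

is a test map, because $\sum_a\|a\|^{-2}\asymp\log M$. Its coordinates are orthogonal under the uniform distribution on $P$. Lemma 2 gives $\tau(P)\gtrsim\log M$.

Rounding an $h$-separated set to a grid with $M\asymp1/h$ changes $\sqrt\tau$ by $O(1)$, by Property 3. Hence $\tau_h\asymp\log(2/h)$ for the square.

For the interval, Property 4 gives $\tau_h\lesssim\log^2(2/h)$. For the reverse bound, take $k=\lfloor h^{-2}\rfloor$ equally spaced points and $\psi(t)=\mathbf 1_{[0,t]}\in L^2[0,1]$. The test map $T_k/\sqrt k$ and (13) finish the proof. □

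### B. Nested Constraints

Fusing coefficients one at a time along a hierarchical clustering produces a chain of nested constraints. So does backward elimination in a fixed order.

*Corollary 2:* Suppose the problems share a $1$-Lipschitz convex regularizer of $x$, and their $k\le\infty$ constraint sets form $w$ chains under inclusion. Then the expected largest objective gap of Algorithm 2 is at most

$$C\kappa^6\,\frac wN\,\log^2\Big(2+\frac{\min\{k,N\}}w\Big).$$

For $w\le k\le\min\{N,d/2\}$, there are families of linear equality constraints for which no private algorithm improves on this by more than a factor $O(\kappa^6)$.

*Proof:* Let $F$ be the common objective, which varies by at most $4$ on $\mathcal X$. If the constraint set of $u$ lies inside that of $t$, then

$$F(x_u^*)-F(x_t^*)\ge\tfrac12\|x_u^*-x_t^*\|^2 .$$

Summing along each chain shows that a $2^{-j}$-separated subset of $\kappa X^*$ has at most $9w\kappa^24^j$ points. Apply Property 4 with $k_j=\min\{k,N,9w\kappa^24^j\}$, and then Theorem 3.

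For the lower bound, take $f_i^0=\|x\|^2$ on the ball of radius $1/4$, with $w$ blocks of $\ell=\lfloor k/w\rfloor$ coordinates. Problem $(a,j)$ sets the first $j$ coordinates of block $a$ equal to $1/(4\sqrt\ell)$. The matrix of solutions is block diagonal with blocks $T_\ell/(4\sqrt\ell)$, and it is itself a test map. By (13), $\tau(P)\gtrsim w\log^2(\ell+1)$. Apply Theorem 4 with $\gamma=1$. The objective gap is at least half the squared error. □

### C. Deleting Features

Refitting a model with some features removed is a standard way to assess their importance. For a suitable dataset, any two such models can be far apart, so no useful metric is available in advance.

*Corollary 3:* Let $\mathcal X$ be a ball centered at the origin. For each $S\subset\{1,\dots,d\}$ with $|S|\le m$, let problem $S$ minimize $f$ subject to $x_S=0$. Then the expected largest objective gap of Algorithm 2 is at most

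$$C_{\kappa,m}\min\{N^{-1/m},\ d^{m-1}/N\}.$$

On the ball of radius $1/8$, this order is optimal. In particular, for $m=1$ all the models are released with error $O_\kappa(1/N)$.

*Proof:* Let $R\le1$ be the radius. Fix $S'\subset S$ and write $x=x^*_{S'}$. Outside the coordinates in $S'$, optimality gives $\nabla f(x)=-\lambda x$ with $0\le\lambda\le1/R$. Setting the coordinates in $S$ to zero therefore raises $f$ by at most $(1/R+\kappa/2)\|x_S\|^2$. The resulting point is feasible for $S$, and $x_S^*$ is feasible for $S'$. By strong convexity,

$$\|x_S^*-x\|^2\le(\kappa+2/R)\|x_S\|^2\le3\kappa\,\|x_S\|^2/R^2. \tag{14}$$

For $m=1$, take $S'=\emptyset$ and sum (14) over all features. The sum is at most $3\kappa$. Property 3 gives $\sqrt{\tau^*}\le1+\sqrt{3\kappa^3}$.

For $m\ge2$, fix $\eta\in(0,1]$. Start from $S'=\emptyset$, and repeatedly add an element of $S$ at which $x^*_{S'}$ exceeds $\eta R$ in absolute value. Each step has at most $\eta^{-2}$ possible choices, so at most $(m+1)\eta^{-2m}$ sets $S'$ can arise. When the process stops, (14) gives $\|x_S^*-x_{S'}^*\|\le\sqrt{3\kappa m}\,\eta$.

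Property 4 now applies with $k_j\le C_{\kappa,m}\min\{N,d^m,4^{mj}\}$. It yields $\tau^*\le C_{\kappa,m}\min\{N,d^m\}^{1-1/m}$. Theorem 3 proves the upper bound in both cases.

For the lower bound, let $M=\lfloor\min\{N^{1/m},d/2\}\rfloor$. Take $f_i^0=\|x-v\|^2$ on the ball of radius $1/8$ in $\mathbb R^M$, where $v$ has equal coordinates and norm $1/16$. If $M<2m$, a single solution suffices. Otherwise, deleting $m$ features gives $\binom Mm\le N$ solutions that are $\sqrt2/(16\sqrt M)$-separated. Property 2 gives $\tau(P)\ge c_mM^{m-1}$.

Apply Theorem 4 with $\gamma=1$. The hard solution has norm at most $1/16+1/32$, so it is unchanged when the domain is restricted to the ball of radius $1/8$ in $\mathbb R^d$. □

## VI. Conclusion and Future Work

We determined the privacy cost of solving families of equality constrained problems with smooth, strongly convex losses. For every metric on the family, the minimax squared error is fixed up to absolute constants by an optimized graph Laplacian, and smoothing with that Laplacian attains it. Without a metric, the same quantity can be attained for the unknown solution set.

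Our adaptive upper and lower bounds differ by a power of $\kappa$, which we have not optimized. The analysis also assumes $d\gtrsim\log(1/\delta)$ and exactly solved subproblems. General convex losses, and problems that arrive online, are left for future work.

## References

[1] Y. Liu, J. Geng, F. Shang, W. An, H. Liu, Q. Zhu, and W. Feng, "Laplacian smoothing stochastic ADMMs with differential privacy guarantees," *IEEE Trans. Inf. Forensics Security*, vol. 17, 2022.

[2] S. Osher *et al.*, "Laplacian smoothing gradient descent," 2018, *arXiv:1806.06317*.

[3] B. Wang *et al.*, "DP-LSSGD: A stochastic optimization method to lift the utility in privacy-preserving ERM," in *Proc. MSML*, 2020.

[4] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," in *Proc. FOCS*, 2014.

[5] J. Ullman, "Private multiplicative weights beyond linear queries," in *Proc. PODS*, 2015.

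[6] Y.-X. Wang, "Revisiting differentially private linear regression: Optimal and adaptive prediction & estimation in unbounded domain," in *Proc. UAI*, 2018.

[7] J. Liu and K. Talwar, "Private selection from private candidates," in *Proc. STOC*, 2019.

[8] I. Mironov, "Rényi differential privacy," in *Proc. CSF*, 2017.

[9] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," in *Proc. NeurIPS*, 2021, *arXiv:2008.11193*.

[10] C. Li, M. Hay, V. Rastogi, G. Miklau, and A. McGregor, "Optimizing linear counting queries under differential privacy," in *Proc. PODS*, 2010.

[11] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," in *Proc. STOC*, 2013.

[12] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *Proc. STOC*, 2020.

[13] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," in *Proc. ITCS*, 2024.

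[14] R. Hall, A. Rinaldo, and L. Wasserman, "Differential privacy for functions and functional data," *J. Mach. Learn. Res.*, vol. 14, 2013.

[15] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," *SIAM Rev.*, vol. 48, 2006.

[16] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke, "Towards instance-optimal private query release," in *Proc. SODA*, 2019.

[17] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry," in *Proc. ICML*, 2021.

[18] V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," in *Proc. STOC*, 2020.

[19] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[20] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *Proc. STOC*, 2014.

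[21] T. T. Cai, Y. Wang, and L. Zhang, "The cost of privacy in generalized linear models: Algorithms and minimax lower bounds," 2020, *arXiv:2011.03900*.

[22] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy Confidentiality*, vol. 7, 2016.

[23] M. Henzinger, J. Upadhyay, and S. Upadhyay, "Almost tight error bounds on differentially private continual counting," in *Proc. SODA*, 2023.

[24] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.
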